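# Which Double Power-laws Have a Chinese Restaurant? An Exact Boundary for Preferential Attachment Urns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized completely random measures can have one power-law exponent $\alpha\in(0,1)$ for small weights and another, $\tau>0$, for large weights. Ayed, Lee and Caron (2019), who introduced these models, asked whether such behavior can be obtained from urn schemes. We determine which of these models are limits of preferential attachment urns. In such an urn a table of size $m$ attracts customers with weight $f(m)$, where $f$ is nondecreasing and asymptotically linear, and new tables are opened by an arbitrary history-dependent rule.

Some single $f$ produces the model with Lévy measure $\eta\rho$ for every $\eta>0$ if and only if $\rho$ has a positive density that extends holomorphically to the right half-plane, with a growth bound on sectors. If this condition fails, then for each fixed $f$ every opening rule leaves a total variation distance of at least $1-Ce^{-c\eta}$, even when only the $O(\eta)$ largest frequencies are observed. In a family that sharpens the crossover of the beta prime process ($\kappa=1$), the condition holds exactly for $\kappa\le2$. We also give a two-stage Chinese restaurant process whose limit is exactly a gamma mixture of normalized generalized BFRY processes. The urns need not be exchangeable, and all results concern their limiting ranked frequencies.

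## 1 Introduction

Power-laws in word counts and degree sequences are commonly explained by preferential attachment: items that have occurred often are likely to occur again. Simon's (1955) model and the two-parameter Chinese restaurant process (Pitman, 2006) are both of this type. The limiting frequencies of the latter are exactly the weights of a Pitman-Yor (PY) process, so one model has both a random measure description and a sequential one.

**Double power-laws and urns.** Large corpora show two regimes, with ranked frequencies decaying like $k^{-1/\tau}$ at small ranks and like $k^{-1/\alpha}$ at large ranks. Gerlach and Altmann (2013) proposed a two-stage urn to explain this, supported by a continuum approximation and simulations. Ayed, Lee and Caron (2019) proved such behavior for normalized completely random measures (CRMs) whose Lévy tail is regularly varying at both ends. They left open how their models relate to the two-stage urn, and whether some urn provably has both regimes.

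For affine attachment, Bloem-Reddy and Orbanz (2017), extending Griffiths and Spanò (2007), describe the limit of an urn whose opening times are given. For linear attachment, Williams et al. (2020) relate time-varying innovation rates to frequency distributions, and Rosillo-Rodes et al. (2026) derive a rate that produces any single power-law exponent. These works suggest that a well-chosen opening rule could produce any frequency curve. To our knowledge, the set of attainable models has not been determined.

In this paper we determine that set within the double power-law class, for $\alpha\in(0,1)$ and $\tau>0$. The opening rule is unrestricted. The attachment function is nondecreasing, asymptotically linear, and independent of the intensity parameter $\eta$.

- For a given attachment function, either an urn reproduces the model exactly for every $\eta$, or all urns are exponentially close to singular with respect to it as $\eta\to\infty$ (Theorem 1).
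- A suitable attachment function exists exactly when the Lévy density is positive, holomorphic in the right half-plane, and suitably bounded on sectors (Theorem 2).
- For affine attachment with opening times drawn in advance, the obstruction is already present at each single $\eta$ (Theorem 3).

We then apply these results to the constructions of Ayed, Lee and Caron, and obtain an explicit two-stage restaurant for a gamma mixture of their generalized BFRY processes.

Two of our tools are classical. One is the embedding of urns in birth processes (Athreya and Karlin, 1968; Rubin's construction in Davis, 1990), used for Chinese restaurants by Tavaré (1987) and Feng and Hoppe (1998). The other is the theory of convolution transforms of Hirschman and Widder (1955). The main new steps are a lower bound that holds although the urn can choose its overall scale after seeing the large tables, and the construction of an attachment function from a holomorphic density.

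## 2 Background on normalized CRMs

Let $\rho$ be a Lévy measure on $(0,\infty)$ with tail $\overline\rho(x)=\rho((x,\infty))$. **Throughout, $\rho$ is doubly power-law**, meaning that
$$
\overline\rho(x)\sim\begin{cases}x^{-\alpha}\ell_1(1/x)&\text{as }x\to0,\\ x^{-\tau}\ell_2(x)&\text{as }x\to\infty,\end{cases}\qquad \alpha\in(0,1),\ \tau>0, \tag{1}
$$
with $\ell_1,\ell_2$ slowly varying (Bingham et al., 1989).

For $\eta>0$, the weights $w_{(1)}\ge w_{(2)}\ge\cdots$ of a CRM with Lévy measure $\eta\rho$ form a Poisson process with that mean measure. Their sum $W$ is finite and positive. Write $\mathrm{PK}(\eta\rho)$ for the law of $(w_{(k)}/W)_{k\ge1}$. Theorem 1 of Ayed, Lee and Caron (2019) states that, for a slowly varying $\ell^*$,
$$
w_{(k)}\sim k^{-1/\alpha}\ell^*(k)\ \text{ a.s. as }k\to\infty,\qquad
\Big(\frac{w_{(k_1+k_2)}}{w_{(k_1)}}\Big)^{\tau}\overset d\to\mathrm{Beta}(k_1,k_2)\ \text{ as }\eta\to\infty. \tag{2}
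$$
The two regimes meet at ranks of order $\eta$, so large $\eta$ is the case in which both are visible.

## 3 Urns for doubly power-law CRMs

### 3.1 General definition

**Definition 3.1.** An *attachment function* is a nondecreasing $f:\{1,2,\dots\}\to(0,\infty)$ with $f(m)/m\to1$. In an *$f$-urn*, customer 1 sits at table 1. Suppose that $n$ customers occupy tables of sizes $m_{n,1},\dots,m_{n,K_n}$. Then customer $n+1$ opens a new table with probability $q_n$, and joins table $k$ with probability
$$
(1-q_n)\frac{f(m_{n,k})}{\sum_{j\le K_n} f(m_{n,j})}. \tag{3}
$$
Here $q_n$ is any function of the entire seating history.

Opening rules that use latent variables are included, because these can be averaged out given the history. The PY restaurant has $f(m)=m-\sigma$. The urns of Simon and of Gerlach and Altmann have $f(m)=m$.

Set $P_k=\liminf_n m_{n,k}/n$, with $P_k=0$ if table $k$ is never opened. Let $P_{(1)}\ge P_{(2)}\ge\cdots$ be the ranked values. We use one strong and one weak notion of attaining $\rho$.

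**Definition 3.2.** An urn *represents* $\eta\rho$ if $(P_{(k)})\sim\mathrm{PK}(\eta\rho)$. The measure $\rho$ is a *limit shape of $f$-urns* if there are $\eta_i\to\infty$, $f$-urns with frequencies $P^{(i)}_k$, and random scales $s_i>0$ such that
$$
\eta_i^{-1}\,\#\{k:P_k^{(i)}>s_ix\}\to\overline\rho(x)\quad\text{in probability} \tag{4}
$$
at every continuity point $x$ of $\overline\rho$.

If an urn represents $\eta\rho$, then $\sum_kP_k=1$, so its empirical frequencies converge a.s. in $\ell^1$. Condition (4) asks only for the right rescaled rank-frequency curve.

Asymptotic linearity of $f$ costs nothing for exact representation. This follows from the next result, since multiplying $f$ by a constant does not change the urn. All proofs are in Appendix B.

**Proposition 1.** *Run (3) with any positive nondecreasing $f$. Suppose that, with positive probability, two tables have frequencies converging to distinct positive limits. Then $f(m)/m$ converges to a limit in $(0,\infty)$.*

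### 3.2 Properties

Let $\nu$ be the image of $\rho$ under $w\mapsto\log w$, and let $D=d/dx$. Call $\rho$ *$f$-compatible* if, in the sense of distributions,
$$
\nu_M:=\prod_{m=1}^M\Big(1-\frac{D}{f(m)}\Big)\nu\ \ge\ 0\qquad\text{for every }M\ge1. \tag{5}
$$

**Theorem 1.** *Let $\rho$ satisfy (1), and let $f$ be an attachment function.*

*(i) If $\rho$ is $f$-compatible, then for every $\eta>0$ some $f$-urn represents $\eta\rho$. Moreover, $\rho$ is a limit shape of $f$-urns.*

*(ii) Otherwise $\rho$ is not a limit shape of $f$-urns. Moreover, there are $B,C,c>0$, depending only on $\rho$ and $f$, such that for every $\eta>0$ and every $f$-urn, with $N=\lfloor B\eta\rfloor+1$,*
$$
d_{\mathrm{TV}}\Big(\mathrm{Law}\big(P_{(k)}\big)_{k\le N},\ \mathrm{Law}\big(w_{(k)}/W\big)_{k\le N}\Big)\ \ge\ 1-Ce^{-c\eta}. \tag{6}
$$

The next theorem allows the best choice of $f$. Consider the following condition.

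> **(H)** $\rho$ has a strictly positive density that extends holomorphically to $\{\operatorname{Re}z>0\}$. For each $a<\pi/2$ there is $C_a$ such that $|z\rho(z)|\le C_a\,\overline\rho(|z|)$ whenever $|\arg z|\le a$.

**Theorem 2.** *For $\rho$ satisfying (1), the following are equivalent.*

*(a) There is an attachment function $f$ such that, for every $\eta>0$, some $f$-urn represents $\eta\rho$.*

*(b) There is an attachment function $f$ such that $\rho$ is a limit shape of $f$-urns.*

*(c) Condition (H) holds.*

*If they hold, $f$ can be chosen concave. If they fail, Theorem 1(ii) applies to every attachment function.*

The constants in (6) depend on $f$. We make no claim about attachment functions that change with $\eta$.

Call an urn *non-adaptive* if the indices of the customers who open tables are drawn in advance, from any distribution. With $f(m)=m-d$, these are the urns of Bloem-Reddy and Orbanz (2017). For them no limit in $\eta$ is needed.

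**Theorem 3.** *Let $\rho$ satisfy (1), let $f(m)=m-d$ with $d<1$, and fix any $\eta>0$. The following are equivalent.*

*(a) Some non-adaptive $f$-urn represents $\eta\rho$.*

*(b) $\rho$ is $f$-compatible.*

*(c) $\rho$ has a density, and $w^d\rho(w)$ is completely monotone.*

### 3.3 Generalized BFRY process

For $0<\sigma<1$ and $\tau>\sigma$, the generalized BFRY density is
$$
\rho_{\mathrm{GBFRY}}(w)=\frac{w^{-1-\sigma}}{\Gamma(1-\sigma)}\int_0^1y^{\tau-\sigma-1}e^{-yw}\,dy. \tag{7}
$$
Since $w^\sigma\rho_{\mathrm{GBFRY}}(w)$ is completely monotone, Theorem 3 gives an urn for each $\eta$. Mixing over $\eta$ makes the urn elementary.

**Two-stage restaurant.** Fix $\theta>0$, and draw a number $N_0$ of core tables with
$$
\mathbb P(N_0=j)=\frac{\Gamma(\theta/\sigma+j)}{j!\,\Gamma(\theta/\sigma)}\Big(\frac\sigma\tau\Big)^j\Big(1-\frac\sigma\tau\Big)^{\theta/\sigma},\qquad j\ge0. \tag{8}
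$$
Seat customer 1. Start in stage one if $N_0\ge1$, and in stage two otherwise. With $K$ tables of sizes $m_1,\dots,m_K$, choose each move with probability proportional to its weight.

1. *Stage one.* Seating the next customer at table $k$ has weight $m_k-\sigma$. One further move has weight $\tau K$. If $K<N_0$, it seats the customer at a new table. If $K=N_0$, it seats nobody and starts stage two.
2. *Stage two.* Table $k$ has weight $m_k-\sigma$, and a new table has weight $\theta+\sigma K$.

**Proposition 2.** *The frequencies of this restaurant converge a.s. Their ranked limit is distributed as the mixture of $\mathrm{PK}(\eta\rho_{\mathrm{GBFRY}})$ in which $\eta$ is gamma distributed with shape $\theta/\sigma$ and rate $1/(\sigma\tau)$.*

Stage two is the usual PY restaurant. The proposition parallels the description of the PY process as a gamma mixture of normalized generalized gamma processes (Pitman and Yor, 1997, Proposition 21).

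Since $\eta\to\infty$ in probability as $\theta\to\infty$, the restaurant has both regimes in (2), with $\alpha=\sigma$ and with $\theta\to\infty$ in the second limit. It is therefore a core/non-core urn, in the spirit of Gerlach and Altmann, with a provable double power-law.

### 3.4 Beta prime process

For $0<\sigma<1$, $\tau>\sigma$ and $\kappa>0$, let
$$
\rho_\kappa(w)=w^{-1-\sigma}(1+w^\kappa)^{-(\tau-\sigma)/\kappa}.
$$
Up to a constant, $\rho_1$ is the beta prime density used by Ayed, Lee and Caron, which extends that of Broderick et al. (2015). Theorem 3 represents it with $f(m)=m-\sigma$. Increasing $\kappa$ keeps both exponents and shortens the transition between them.

**Corollary 4.** *The density $\rho_\kappa$ satisfies the equivalent conditions of Theorem 2 if and only if $\kappa\le2$.*

The broken power-law $\overline\rho(x)=\min(x^{-\sigma},x^{-\tau})$ also fails (H), because its density jumps at 1. For $\tau=1$, this is the curve that Gerlach and Altmann fit to their corpora. It is thus not a limit shape of their urn, or of $f$-urns for any fixed attachment function. The obstruction concerns the transition, and is consistent with their claims about the two exponents.

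**Remark 1.** Affine functions do not suffice in Theorem 2. The density $\rho_1(w)\exp\{1/(1+w^2)\}$ satisfies (H), but is not compatible with any $f(m)=m-d$.

### 3.5 Discrete mixtures

The other construction of Ayed, Lee and Caron adds a multiple of a heavy-tailed probability density to a generalized gamma density. The latter is proportional to $w^{-1-\sigma}e^{-\zeta w}$, and we take $0<\sigma<1$ and $\zeta>0$.

**Corollary 5.** *This mixture satisfies the conditions of Theorem 2 if the added density is inverse gamma, or generalized Pareto of the form $\propto(1+w/s)^{-1-\tau}$ on $(0,\infty)$. It fails them if the added density is Pareto, $\propto w^{-1-\tau}\mathbf 1_{w>s}$. Here $s>0$.*

## 4 Conclusion

The double power-law of a normalized CRM depends only on the two ends of its Lévy measure. The existence of a preferential attachment description, with one attachment function for all $\eta$, depends also on the transition between them, through condition (H). The generalized BFRY and beta prime processes satisfy it, while Pareto mixtures and broken power-laws do not. We have not characterized what adaptive opening rules can represent at a single fixed $\eta$.

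## Appendix A. Background on birth processes and convolution transforms

The constants $C,c>0$ may change from line to line. Write $\overline\nu(x)=\overline\rho(e^x)$. By (1), the ratio $\overline\nu(x-1)/\overline\nu(x)$ is bounded on $\mathbb R$. Hence, for some $A>0$ and every $\beta>\alpha$,
$$
\overline\nu(x+u)\le Ce^{A|u|}\overline\nu(x),\qquad \overline\nu(x)\le C_\beta(1+e^{-\beta x})\qquad(x,u\in\mathbb R). \tag{A.1}
$$

### A.1 The embedding

Let $E_1,E_2,\dots$ be independent standard exponential variables, and set
$$
F(m)=\sum_{l<m}\frac1{f(l)},\qquad v=\sum_{l\ge1}\frac1{f(l)^2},\qquad X^{(M)}=\sum_{l\le M}\frac{1-E_l}{f(l)}.
$$
Since $v<\infty$, the martingale $X^{(M)}$ converges a.s. to a limit $X$. Put $X^*=\sup_{M\ge0}X^{(M)}$.

Let $Y$ be the birth process that starts at 1 and spends time $E_m/f(m)$ in state $m$. It reaches $m$ at time $F(m)-X^{(m-1)}$. Therefore
$$
F(Y(t))=t+X+o(1),\qquad F(Y(t))\le t+X^*. \tag{A.2}
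$$
Interpolate $F$ linearly and let $G=F^{-1}$. The right derivative of $\log G$ is $f(\lfloor G\rfloor)/G$, which tends to 1. Thus $G(t+u)/G(t)\to e^u$ locally uniformly. For $\epsilon>0$ and $t,t+u\ge0$ we also have
$$
G(t+u)/G(t)\le C_\epsilon e^{u+\epsilon|u|}. \tag{A.3}
$$
By (A.2), almost surely,
$$
Y(t+y)/G(t)\to e^{y+X}\qquad\text{for all }y\in\mathbb R. \tag{A.4}
$$

**Lemma 1.** *Every $f$-urn can be realized together with a filtration $(\mathcal F_k)$, times $0=T_1\le T_2\le\dots\le\infty$ and variables $X_k$ such that:*

- *$T_k$ is $\mathcal F_{k-1}$-measurable;*
- *$X_k$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $X$;*
- *with $x_k=X_k-T_k$, we have $P_k=Ze^{x_k}$ for all $k$ and some random $Z\in[0,\infty)$.*

*Proof.* Take independent uniform variables $U_n$ and independent copies $Y_k$ of $Y$, with associated limits $X_k$. Start a clock at 0, when table 1 opens.

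If $U_n<q_n$, customer $n+1$ opens the next table $k$. The clock does not move, and $Y_k$ starts at the current clock time $T_k$. Otherwise, run the clock until one of the started processes jumps, and seat the customer at that table. By lack of memory, this gives (3).

Let $\mathcal F_k$ be generated by all the $U_n$ and by $Y_1,\dots,Y_k$. Before table $k$ opens, no $Y_j$ with $j\ge k$ is used. This proves the first two claims.

Let $t_n$ be the clock time of customer $n$. If $(t_n)$ is bounded, every table stays finite, and we take $Z=0$. Otherwise (A.4) gives the last claim with $Z=\liminf_nG(t_n)/n$, which is finite because $P_1\le1$. ∎

### A.2 The law of $X$

Define
$$
\Phi_M(s)=\prod_{m\le M}\Big(1+\frac s{f(m)}\Big)e^{-s/f(m)},\qquad \Phi=\lim_M\Phi_M,\qquad Q_h(\xi)=\prod_{m\ge1}\Big(1+\frac{\xi^2}{h(m)^2}\Big)^{1/2}.
$$
Suppose $h>0$ and $h(m)/m\to\lambda\in(0,\infty)$. Comparison with $\prod_m(1+\xi^2/m^2)=\sinh(\pi\xi)/(\pi\xi)$ gives
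$$
\log Q_h(\xi)\sim\frac{\pi|\xi|}{2\lambda}\qquad\text{as }|\xi|\to\infty. \tag{A.5}
$$

**Lemma 2.**

*(i) For $s\ge0$, both $\mathbb Ee^{sX^{(M)}}$ and $\mathbb Ee^{sX}$ are at most $e^{vs^2/2}$. Also $\mathbb Ee^{2X^*}<\infty$.*

*(ii) $X$ has a strictly positive density $g$ that extends holomorphically to $|\operatorname{Im}z|<\pi/2$. For $b\ge0$ and $|y|\le a<\pi/2$, we have $|g(x+iy)|\le C_{a,b}e^{-bx}$.*

*(iii) The function $\omega(x)=\mathbb P(X>x+1)/\mathbb P(X>x)$ is nonincreasing, and $\omega(x)\le\min(1,Ce^{-cx})$.*

*Proof.* (i) For $\operatorname{Re}s\ge0$ we have $\mathbb Ee^{sX^{(M)}}=1/\Phi_M(s)$. Apply the inequality $u-\log(1+u)\le u^2/2$ for $u\ge0$, then Fatou's lemma and Doob's inequality. Uniform integrability also gives $\mathbb Ee^{sX}=1/\Phi(s)$.

(ii) We have $|\Phi(b+i\xi)|=\Phi(b)Q_{f+b}(\xi)$. By (A.5), the inversion formula
$$
g(z)=\frac1{2\pi}\int\frac{e^{-(b+i\xi)z}}{\Phi(b+i\xi)}\,d\xi
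$$
gives the extension and the bound.

The densities of $X^{(M)}$ are convolutions of log-concave densities, so they are log-concave. They converge to $g$ by Fourier inversion, so $g$ is log-concave too. Hence $\{g>0\}$ is an interval, which must be $\mathbb R$ by analyticity.

(iii) The survival function of a log-concave density is log-concave, so $\omega$ is nonincreasing. For integers $j\ge1$, part (i) then gives
$$
\omega(j)^j\le\frac{\mathbb P(X>j)}{\mathbb P(X>0)}\le\frac{e^{-j^2/(2v)}}{\mathbb P(X>0)}.
$$
Take $j$th roots and use monotonicity. ∎

### A.3 Compatibility

For $\psi\in C_c^\infty(\mathbb R)$ and $\lambda>0$, integration by parts gives $\mathbb E[(\psi+\psi'/\lambda)(y-E_1/\lambda)]=\psi(y)$. Now let $\psi\ge0$ and $\varphi=\prod_{m\le M}(1+D/f(m))\psi$. Iterating the identity yields
$$
\mathbb E\varphi(y+X)=\mathbb E\psi\big(y+F(M+1)+X-X^{(M)}\big)\ge0\qquad\text{for every }y. \tag{A.6}
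$$
Condition (5) says that $\int\varphi\,d\nu\ge0$ for all such $\varphi$.

The next lemma is a form of the Hirschman–Widder representation theorem. We include a proof under our hypotheses.

**Lemma 3.** *The measure $\rho$ is $f$-compatible if and only if $\nu=\Lambda*\mathrm{Law}(X)$ for some measure $\Lambda$ on $\mathbb R$. In that case $\overline\Lambda(x):=\Lambda((x,\infty))\le C\overline\nu(x)$.*

*Proof.* If $\nu=\Lambda*\mathrm{Law}(X)$, integrating (A.6) against $\Lambda$ gives (5). Chebyshev's inequality gives $\mathbb P(X\ge-\sqrt{2v})\ge1/2$. Hence $\overline\Lambda(x)\le2\overline\nu(x-\sqrt{2v})\le C\overline\nu(x)$.

Conversely, assume (5), so that each $\nu_M$ is a Radon measure. Suppose that $\nu_{M-1}$ has finite right tails, as $\nu_0=\nu$ does. With $\lambda=f(M)$,
$$
D(e^{-\lambda x}\nu_{M-1})=-\lambda e^{-\lambda x}\nu_M.
$$
Thus $e^{-\lambda x}\nu_{M-1}$ is a nonnegative nonincreasing function. Its limit at $+\infty$ is 0, since $\nu_{M-1}$ has finite right tails. Integrating gives $\nu_{M-1}=\nu_M*\mathrm{Law}(-E_M/\lambda)$, so $\nu_M$ also has finite right tails.

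By induction, a translate $\Lambda_M$ of $\nu_M$ satisfies
$$
\overline\nu(x)=\mathbb E\,\overline\Lambda_M(x-X^{(M)}).
$$
As above, $\overline\Lambda_M\le C\overline\nu$ uniformly in $M$. By Helly's theorem, a subsequence of $\overline\Lambda_M$ converges to a tail function $\overline\Lambda$ at its continuity points.

Since $X$ has a density, $\overline\Lambda_M(x-X^{(M)})\to\overline\Lambda(x-X)$ a.s. along this subsequence. These variables are bounded in $L^2$ by (A.1) and Lemma 2(i). Therefore $\overline\nu(x)=\mathbb E\overline\Lambda(x-X)$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

The clock construction in Lemma 1 works for every positive $f$. Fix $i\ne j$ and an event $\Omega_0$ of positive probability on which both tables grow without bound and $m_{n,i}/m_{n,j}\to\lambda$, for a random $\lambda\in(1,\infty)$.

We first exclude two familiar regimes (cf. Davis, 1990; Khanin and Khanin, 2001).

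- Suppose $\sum1/f(m)<\infty$. On $\Omega_0$ the two birth processes must then explode at the same clock time. Conditionally on $\mathcal F_{\max(i,j)-1}$, this has probability zero.
- Suppose $\sum1/f(m)^2=\infty$. The clock times at which the two tables reach size $m$ differ by $T_i-T_j$ plus a sum of independent symmetric terms. By the central limit theorem and the zero-one law, this difference is unbounded in both directions. The lead therefore changes infinitely often, which contradicts $\lambda>1$.

Hence (A.2) holds, and on $\Omega_0$ we get $F(m_{n,i})-F(m_{n,j})\to x_i-x_j$. As $m_{n,j}$ visits every positive integer, there are $\lambda_m\to\lambda$ with $F(\lambda_mm)-F(m)\to x_i-x_j$. The function $F$ is concave, so this implies that $uF'(u)$ is bounded. Consequently $F(\lambda u)-F(u)\to x_i-x_j$ as $u\to\infty$ through the reals.

Consider the numbers $\mu>0$ for which $\Delta(\mu)=\lim_u\{F(\mu u)-F(u)\}$ exists and is finite. They form a deterministic multiplicative group, on which $\Delta$ is a nondecreasing homomorphism. The law of $x_i-x_j$ on $\Omega_0$ has no atoms, so $\Delta$ has uncountable range. The group is therefore dense, and $\Delta(\mu)=c\log\mu$ with $c>0$.

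For $\mu>1$, concavity gives
$$
\frac{F(\mu u)-F(u)}{\mu-1}\le uF'(u)\le\frac{F(u)-F(u/\mu)}{1-1/\mu},
$$
where $F'$ is the right derivative. Let $u\to\infty$, and then let $\mu\downarrow1$ within the group. This yields $m/f(m)\to c$. ∎

### B.2 Proof of Theorem 1(i)

Take $\Lambda$ from Lemma 3. It has finite right tails and infinite total mass. Let $y_1\ge y_2\ge\cdots$ be a Poisson process with mean measure $\eta\Lambda$. Open table $k$ at time $-y_k$, and let it grow as an independent copy $Y_k$ of $Y$. Number the customers chronologically, ordering simultaneous openings by index.

Given the opening times and the past, a customer who does not open a table chooses among the existing ones with weights $f(m_{n,k})$. The sequence of seatings is therefore an $f$-urn. By the marking theorem, the points $w_k=e^{y_k+X_k}$ form a Poisson process with mean measure $\eta\rho$.

By (A.4), the size of table $k$ at time $t$, divided by $G(t)$, tends to $w_k$. Choose $\epsilon>0$ with $1-\epsilon>\alpha$. If $y_k\le0$, then (A.2) and (A.3) bound this ratio, for all $t\ge0$, by
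$$
Ce^{(1-\epsilon)y_k}e^{2X_k^*}.
$$
The sum of these bounds has finite expectation, by Lemma 2(i), Lemma 3 and (A.1). Only finitely many $y_k$ are positive.

By dominated convergence, the total population divided by $G(t)$ tends a.s. to $W=\sum_kw_k$. Hence $m_{n,k}/n\to w_k/W$, and the urn represents $\eta\rho$. The Poisson law of large numbers gives (4) with scale $1/W$. ∎

### B.3 Proof of Theorem 1(ii)

Since (5) fails, there is $\varphi\in C_c^\infty(\mathbb R)$ that satisfies (A.6) and
$$
|\varphi|\le1,\qquad\operatorname{supp}\varphi\subset(b_0,b_1),\qquad\int\varphi\,d\nu=-3\delta<0.
$$
Set $B=2\overline\nu(b_0-3)$ and $N=\lfloor B\eta\rfloor+1$. Let $\mathcal A_\eta$ be the set of vectors $p_1\ge\dots\ge p_N>0$ for which some $r\in\mathbb R$ satisfies
$$
\log p_N-r<b_0-2,\qquad\sum_{k\le N}\varphi(\log p_k-r)<-2\delta\eta.
$$
This set is relatively open, hence measurable.

**Step 1: the CRM lies in $\mathcal A_\eta$.** Take $r=-\log W$. The number of $k$ with $\log w_{(k)}\ge b_0-2$ is Poisson, with mean at most $B\eta/2$. The sum $\sum_k\varphi(\log w_{(k)})$ is compound Poisson, with bounded jumps and mean $-3\delta\eta$. By Chernoff bounds, $\mathcal A_\eta$ has probability at least $1-2e^{-c\eta}$ under the CRM.

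Similarly, suppose (4) held. Taking $r=\log s_i$ shows that the $i$th urn would give $\mathcal A_{\eta_i}$ a probability tending to one. Here $P_{(N)}>0$ with probability tending to one because $\overline\rho(0+)=\infty$.

Both claims of the theorem will therefore follow once we show that, for every $f$-urn,
$$
\mathbb P\big((P_{(k)})_{k\le N}\in\mathcal A_\eta\big)\le CN^2e^{-c\eta}. \tag{B.1}
$$

**Step 2: discretizing the scale.** Use Lemma 1, with the convention $\varphi(-\infty)=0$. Fix $h\in(0,1)$ with $hB\|\varphi'\|_\infty\le\delta$. Call $r\in h\mathbb Z$ *bad* if
$$
\#\{k:x_k-r>b_0-1\}<N\qquad\text{and}\qquad\sum_k\varphi(x_k-r)\le-\delta\eta.
$$
On the event in (B.1) we have $Z>0$. So for some real $r$, at most $N-1\le B\eta$ indices satisfy $x_k-r\ge b_0-2$, and $\sum_k\varphi(x_k-r)<-2\delta\eta$. Rounding $r$ to $h\mathbb Z$ changes this sum by at most $\delta\eta$, and produces a bad point.

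For $r\in h\mathbb Z$, let $J_r$ be the first $k$ with $x_k-r\in(b_0,b_1)$. Call $r$ *active* if $J_r<\infty$ and fewer than $N$ indices $k\le J_r$ satisfy $x_k-r>b_0-1$. Every bad point is active, and activity is decided at the stopping time $J_r$.

**Step 3: an active point is rarely bad.** Let $\lambda=\min\{1/2,\delta/(2B)\}$. Since $T_k$ is $\mathcal F_{k-1}$-measurable, (A.6) gives $\mathbb E[\varphi(x_k-r)\mid\mathcal F_{k-1}]\ge0$. Hence
$$
L_j=\prod_{J_r<k\le j}\big(1-\lambda\varphi(x_k-r)\big)
$$
is a nonnegative supermartingale, equal to 1 until time $J_r$.

If $r$ is bad, at most $B\eta$ factors differ from 1. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$
\log L_\infty\ge\lambda(\delta\eta-1)-\lambda^2B\eta\ge\lambda\delta\eta/2-1.
$$
Markov's inequality, applied conditionally on $\mathcal F_{J_r}$, gives
$$
\mathbb P(r\text{ is bad})\le e^{1-\lambda\delta\eta/2}\,\mathbb P(r\text{ is active}). \tag{B.2}
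$$

**Step 4: few points are active.** At most $N(1+(b_1-b_0)/h)$ lattice points have $J_r\le N$.

Suppose that $r$ is active and $J_r>N$. Then $T_N<\infty$, and $x_i-r\le b_0-1$ for some $i\le N$. Since $x_i\ge X_i-T_N$, it follows that
$$
u_r:=r+T_N+b_0-1\ \ge\ \min_{i\le N}X_i.
$$
For $k>N$ we have $T_k\ge T_N$, so Lemma 2(iii) gives
$$
\mathbb P(x_k-r>b_0\mid\mathcal F_{k-1})\le\omega(u_r)\,\mathbb P(x_k-r>b_0-1\mid\mathcal F_{k-1}).
$$
Let $I_k$ indicate that fewer than $N$ indices $i<k$ satisfy $x_i-r>b_0-1$. It is $\mathcal F_{k-1}$-measurable, and $\sum_kI_k\mathbf 1\{x_k-r>b_0-1\}\le N$. Multiply the last display by $I_k$ and sum over $k>N$. On $\{T_N<\infty\}$ this yields
$$
\mathbb P(r\text{ is active},\,J_r>N\mid\mathcal F_N)\le N\omega(u_r)\,\mathbf 1\{u_r\ge\min_{i\le N}X_i\}.
$$
As $r$ varies, $u_r$ runs through a translate of $h\mathbb Z$. By Lemma 2(iii), the sum of the right side over $r$ is at most $CN(1+\sum_{i\le N}|X_i|)$.

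The expected number of active points is thus at most $CN^2$. Summing (B.2) over $r$ proves (B.1). None of the constants depends on the opening rule. ∎

### B.4 Proof of Theorem 2

By Theorem 1, each of (a) and (b) says that $\rho$ is $f$-compatible for some $f$. Write $\nu(z)=e^z\rho(e^z)$. Condition (H) says that $\nu$ has a positive density, holomorphic on $|\operatorname{Im}z|<\pi/2$, with
$$
|\nu(x+iy)|\le C_a\overline\nu(x)\qquad(|y|\le a<\pi/2). \tag{B.3}
$$

**Compatibility implies (H).** By Lemma 3, $\nu$ has the density $\nu(x)=\int g(x-u)\Lambda(du)$, which is positive. Apply Lemma 2(ii) with $b=0$ and with $b=A+1$. For $|y|\le a$, Lemma 3 and (A.1) give
$$
\int|g(x+iy-u)|\,\Lambda(du)\le C_a\sum_{j\ge0}e^{-(A+1)j}\,\overline\Lambda(x-j-1)\le C_a'\,\overline\nu(x).
$$
The domination is locally uniform. The integral therefore defines a holomorphic extension that satisfies (B.3).

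**(H) implies compatibility.** We construct $f$ in four steps.

*Step 1: a relative bound.* Cauchy's estimate, (B.3) and (A.1) give $|\nu'(x)|\le C\overline\nu(x)$. Hence, for $t>0$,
$$
\frac{\nu(x)}{\overline\nu(x)}\ge\frac1t\Big(1-\frac{\overline\nu(x+t)}{\overline\nu(x)}\Big)-Ct.
$$
The right side tends to $(1-e^{-\alpha t})/t-Ct$ as $x\to-\infty$, and to $(1-e^{-\tau t})/t-Ct$ as $x\to+\infty$. Both limits are positive for small $t$. Since the density $\nu$ is positive and continuous, we get $\nu\ge c\overline\nu$ on $\mathbb R$. Consequently
$$
|\nu(x+z)|\le C_ae^{A|\operatorname{Re}z|}\nu(x)\qquad(x\in\mathbb R,\ |\operatorname{Im}z|\le a).
$$

*Step 2: a sufficient condition.* Fix an integer $L>A$, and set
$$
u_x(z)=\frac{\nu(x+z)}{\nu(x)\cosh^Lz}.
$$
On $|\operatorname{Im}z|\le a$ we have $|\cosh z|\ge\cos a\,\cosh(\operatorname{Re}z)$. Thus $|u_x(z)|\le C_ae^{-(L-A)|\operatorname{Re}z|}$, uniformly in $x$.

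Let $\hat u_x(\xi)=\frac1{2\pi}\int u_x(t)e^{-i\xi t}dt$. Shifting the contour gives
$$
H(\xi):=\sup_x|\hat u_x(\xi)|\le C_ae^{-a|\xi|}\qquad\text{for every }a<\pi/2. \tag{B.4}
$$
Write $\cosh^Lt=\sum_{|j|\le L}c_je^{jt}$, where $c_j\ge0$ and $\sum_jc_j=1$. Then
$$
\frac{\nu(x+t)}{\nu(x)}=\sum_jc_j\int\hat u_x(\xi)e^{(j+i\xi)t}\,d\xi.
$$
Apply $\prod_{m\le M}(1-\partial_t/f(m))$ and evaluate at $t=F(M+1)$. Subtracting the last display at $t=0$ gives
$$
\frac{\nu_M(x+F(M+1))}{\nu(x)}-1=\sum_jc_j\int\hat u_x(\xi)\big[\Phi_M(-j-i\xi)-1\big]\,d\xi.
$$
So (5) holds as soon as
$$
\max_{|j|\le L}\int H(\xi)\sup_M\big|\Phi_M(-j-i\xi)-1\big|\,d\xi<1. \tag{B.5}
$$

*Step 3: an integrable majorant.* Put $\mathcal J(h)=\int H(\xi)Q_h(\xi)\,d\xi$. By (A.5) and (B.4), this is finite for $h(m)=\lambda m$ with any $\lambda>1$. Starting from $R_1=0$, define
$$
h_i(m)=\min_{l\le i}\{(1+1/l)m+R_l\},
$$
where the numbers $R_l\ge0$ are chosen successively as follows.

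As $R_{i+1}\to\infty$, we have $Q_{h_{i+1}}\downarrow Q_{h_i}$ pointwise, while always $h_{i+1}(m)\ge(1+\frac1{i+1})m$. By dominated convergence, we can choose $R_{i+1}$ so that $\mathcal J(h_{i+1})\le\mathcal J(h_i)+2^{-i}$.

The function $f_0=\inf_ih_i$ is concave and nondecreasing, with $f_0(m)\ge m$ and $f_0(m)/m\to1$. Monotone convergence gives $\mathcal J(f_0)<\infty$.

*Step 4: the attachment function.* Take $f=f_0+L+R$ with $R>0$. For $s=b+i\xi$ with $|b|\le L$,
$$
\Big|\Big(1+\frac s{f(m)}\Big)e^{-s/f(m)}\Big|^2=\Big(1+\frac b{f(m)}\Big)^2e^{-2b/f(m)}\Big(1+\frac{\xi^2}{(f(m)+b)^2}\Big)\le1+\frac{\xi^2}{f_0(m)^2}.
$$
Thus $|\Phi_M(s)|\le Q_{f_0}(\xi)$ for all $M$ and $R$.

As $R\to\infty$, we have $\sum_mf(m)^{-2}\to0$. Since $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, it follows that $\sup_M|\Phi_M(s)-1|\to0$ for each $s$. By dominated convergence, (B.5) holds for large $R$. This $f$ is a concave attachment function, and $\rho$ is $f$-compatible. ∎

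### B.5 Proof of Theorem 3

**(b) is equivalent to (c).** In the variable $w$, the operator $D$ is $w\,d/dw$, and $\nu$ corresponds to $w^{1-d}h$ with $h=w^d\rho$. As distributions,
$$
\prod_{m=1}^M(m-d-D)(w^{1-d}h)=w^{1-d}(-w)^Mh^{(M)}.
$$
So (5) means that $(-1)^Mh^{(M)}\ge0$ for all $M$. A distribution all of whose derivatives are measures is a smooth function. This proves the equivalence.

**(b) implies (a).** In the construction of B.2, the existing tables have total jump rate $n-dK_n$, whatever their sizes. The indices of the customers who open tables can therefore be generated first, and the urn is non-adaptive.

**(a) implies (c).** Condition on the opening indices $1=t_1<t_2<\cdots$, which are a.s. all finite. We use Theorem 2 of Bloem-Reddy and Orbanz (2017), which states that the urn can be generated as follows. Set $\Psi_1=1$, and for $j\ge2$ draw independent
$$
\Psi_j\sim\mathrm{Beta}\big(1-d,\ t_j-1-(j-1)d\big).
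$$
When $k$ tables are open, each non-opening customer independently chooses table $j$ with probability $\Psi_j\prod_{j<l\le k}(1-\Psi_l)$.

Under (a) we have $\sum_jP_j=1$, and all $P_j$ are positive by Lemma 1. Write $S_j=P_1+\dots+P_j$. The law of large numbers gives $\Psi_j=P_j/S_j$, and hence $S_j=\prod_{l>j}(1-\Psi_l)$. The vector $(P_1,\dots,P_j)/S_j$ is independent of $(\Psi_l)_{l>j}$. By a change of variables, its density on the simplex is proportional to
$$
\prod_{l\le j}p_l^{-d}\ \prod_{l<j}(p_1+\dots+p_l)^{t_{l+1}-t_l-1}. \tag{B.6}
$$

Next we undo the normalization. Define
$$
V=\lim_{x\to0}\Big(\frac{\eta\overline\rho(x)}{\#\{k:P_k>x\}}\Big)^{1/\alpha}.
$$
For a normalized CRM this limit equals $W$ a.s., by (1) and the strong law for Poisson processes. So the points $w_k=VP_k$ form a Poisson process with mean measure $\eta\rho$. Deleting two of the $P_k$ does not change $V$.

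Fix $i\ne j$. Condition on the opening indices and on all $P_l$ with $l\notin\{i,j\}$. This determines $V$ and $s=w_i+w_j$. By (B.6), the conditional density of $w_i$ on $(0,s)$ is
$$
x^{-d}(s-x)^{-d}\chi(x)\ \text{ if }i<j,\qquad x^{-d}(s-x)^{-d}\chi(s-x)\ \text{ if }i>j, \tag{B.7}
$$
where $\chi$ is a polynomial with nonnegative coefficients that depends on the conditioning.

For a bounded $u$ with compact support in $(0,\infty)$, and for large $R$, let
$$
I_R(u)=\mathbb E\sum_{i\ne j}u(w_i)\Big(\frac{w_iw_j}{w_i+w_j}\Big)^d\mathbf 1\{w_i+w_j>R\}.
$$
The second factorial moment measure of the Poisson process is $\eta^2\rho\otimes\rho$. Also, $\overline\rho(R-x)/\overline\rho(R)\to1$ uniformly for bounded $x$. Hence the sum is absolutely integrable, and
$$
\frac{I_R(u)}{\eta^2\overline\rho(R)}\to\int u(x)x^d\rho(dx)\qquad\text{as }R\to\infty. \tag{B.8}
$$

Let $\psi\ge0$ be smooth with compact support in $(0,L)$, and let $s>R>2L$. Since $\chi$ has nonnegative coefficients,
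$$
\int\psi^{(M)}(x)\chi(s-x)\,dx=\int\psi(x)\chi^{(M)}(s-x)\,dx\ge0,
\qquad
\Big|\int\psi^{(M)}\chi\Big|\le\frac{\|\psi^{(M)}\|_1}{L}\int_L^{2L}\chi.
$$
Applying these bounds to each pair $(i,j)$ through (B.7) gives
$$
I_R(\psi^{(M)})\ge-\frac{\|\psi^{(M)}\|_1}{L}\,I_R(\mathbf 1_{[L,2L]}).
$$
By (B.8),
$$
\int\psi^{(M)}(x)x^d\rho(dx)\ge-\frac{\|\psi^{(M)}\|_1}{L}\int_{[L,2L]}x^d\rho(dx).
$$
The right side is $O(L^{d-1})$, which tends to 0 as $L\to\infty$. Hence $(-1)^Mh^{(M)}\ge0$ for every $M$, which is (c). ∎

### B.6 Proof of Proposition 2

Take $f(m)=m-\sigma$. By the Weierstrass product for the gamma function, $1/\Phi(s)$ equals $\Gamma(1-\sigma+s)/\Gamma(1-\sigma)$ up to a factor $e^{bs}$, with $b$ real. So $e^X$ is a constant multiple of a $\mathrm{Gamma}(1-\sigma,1)$ variable. The constant cancels on normalization.

Substitute $w^{-1}e^{-yw}=\int_y^\infty e^{-uw}du$ into (7), and put $u=e^t$. This gives
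$$
\rho_{\mathrm{GBFRY}}(w)=\int_{\mathbb R}\frac{e^{(1-\sigma)t}w^{-\sigma}e^{-we^t}}{\Gamma(1-\sigma)}\,\lambda(t)\,dt,
\qquad\lambda(t)=\frac{\min(e^{\tau t},e^{\sigma t})}{\tau-\sigma}.
$$
The fraction under the integral is the density of $e^{-t}\,\mathrm{Gamma}(1-\sigma,1)$. By B.2, opening tables at the points of a Poisson process of rate $\eta\lambda(t)$ therefore represents $\eta\rho_{\mathrm{GBFRY}}$. Now give $\eta$ the stated gamma law.

*Before time 0.* Given $\eta$, the number $N_0$ of openings is Poisson with mean $\eta/(\tau(\tau-\sigma))$. Since
$$
\frac1{\sigma\tau}+\frac1{\tau(\tau-\sigma)}=\frac1{\sigma(\tau-\sigma)},
$$
its marginal law is (8).

Given $N_0$, the opening times are the negatives of $N_0$ independent exponential variables of rate $\tau$. They are independent of $\eta$ and of the later openings. For $N_0\ge1$, the successive gaps between them, ending with the gap up to time 0, are thus independent exponential variables of rates $\tau,2\tau,\dots,N_0\tau$.

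*After time 0.* Condition on the openings up to time $t\ge0$, and let $K$ be their number. Then $\eta$ is gamma distributed with shape $\theta/\sigma+K$ and rate
$$
\frac1{\sigma\tau}+\int_{-\infty}^t\lambda(u)\,du=\frac{e^{\sigma t}}{\sigma(\tau-\sigma)}=\frac{\lambda(t)}\sigma.
$$
The conditional opening rate is $\lambda(t)$ times the conditional mean of $\eta$, which gives $\theta+\sigma K$.

At all times, table $k$ grows at rate $m_k-\sigma$. Count the passage through time 0 as a move that seats nobody. The sequence of moves from the first opening onwards is then exactly the two-stage restaurant. ∎

### B.7 Proofs of Corollaries 4 and 5 and of Remark 1

In all these examples, $\overline\rho(x)\asymp x^{-\sigma}$ for $x\le1$ and $\overline\rho(x)\asymp x^{-\tau}$ for $x\ge1$. We use the inequality $|1+re^{i\phi}|\ge(1+r)\cos(\phi/2)$, valid for $r\ge0$ and $|\phi|<\pi$.

*Corollary 4.* Let $\kappa\le2$. For $\operatorname{Re}z>0$, the number $1+z^\kappa$ avoids $(-\infty,0]$, so $\rho_\kappa$ is holomorphic there. For $|\arg z|\le a$ we have $|1+z^\kappa|\ge(1+|z|^\kappa)\cos a$. This proves (H).

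Let $\kappa>2$. The continuation of $\rho_\kappa$ to $|\arg z|<\pi/\kappa$ is unbounded near $e^{i\pi/\kappa}$. This point lies in the open right half-plane, so (H) fails.

*Corollary 5.* For $|\arg z|\le a$,
$$
|e^{-\zeta z}|\le e^{-\zeta|z|\cos a},\qquad|e^{-s/z}|\le e^{-s\cos a/|z|},\qquad|1+z/s|\ge(1+|z|/s)/\sqrt2.
$$
These bounds give (H) for the inverse gamma density $\propto w^{-1-\tau}e^{-s/w}$ and for the generalized Pareto density. The Pareto mixture has a jump at $s$, so it fails (H).

*Remark 1.* For $|\arg z|\le a$ we have $|1+z^2|\ge\cos a$, so (H) holds. Suppose that $h=w^d\rho$ were completely monotone. Bernstein's theorem would give $|h(z)|\le h(\operatorname{Re}z)$ for $\operatorname{Re}z>0$. At $z=i+\epsilon(1-i)$, the right side grows at most polynomially in $1/\epsilon$, while the left side is of order $e^{1/(4\epsilon)}$. This is a contradiction, and Theorem 3 gives the claim. ∎
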